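# The Least Error Caused by Map Projection in the Weber Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility located by solving the Weber model on a flat map is generally not optimal on the earth. We ask what share of its transportation cost can be wasted, in the worst case over all weighted demand data, and how small this share can be made by the choice of map. Let the demand lie in a convex region of the unit sphere with area $A$ and diameter $D<\pi/2$, and admit every one-to-one map. We prove that, up to factors $1+O(D^2)$ as $D\to0$, the least worst-case share lies between $A^2/(32\pi^2)$ and $A^2/72$. For each convex shape shrinking to a point, we identify the exact coefficient of $A^2$ through a linear minimax problem. The lower value occurs precisely for ellipses and the upper value precisely for triangles. For small regions, a stereographic projection is asymptotically optimal if the region is centrally symmetric or triangular, and asymptotically within a factor $16/9$ of optimal in all cases.

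**Key words**

map projection; Weber model; optimality error; stereographic projection; spherical excess

## 1. Introduction

The Weber model asks for a site that minimizes the weighted sum of distances to given demand points. Its spherical version was studied by Drezner and Wesolowsky (1978), Litwhiler and Aly (1979), and Katz and Cooper (1980). In practice, however, coordinates are often read from a map and the planar version is solved instead.

Ohsawa (1995) examined the consequences. He computed the displacement of the solution on equirectangular maps for three data sets, and offered a geometric explanation of its southward tendency. His study leads to two questions which it does not answer. How much can a decision-maker lose by trusting a map? Which map makes the loss smallest? We measure the loss by the share of the transportation cost that the true optimum would have saved. Borrowing a term from the literature on demand aggregation (see Casillas (1987)), we call it the *optimality error*.

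The closest earlier results concern scale distortion. If a map multiplies all distances by factors between $1$ and $\Lambda$, the optimality error is plainly at most $1-1/\Lambda$. Milnor (1969) showed that on a disk of radius $r$ the least $\Lambda$ is $r/\sin r$, attained by the azimuthal equidistant projection. Petrunin (2026) proved that no convex region of the same area requires more. For a small convex region of area $A$, these results guarantee an error of at most about $A/(6\pi)$. We know of no better general guarantee, and of no lower bound on the optimality error that applies to all maps.

We show that the true order is $A^2$, and we determine the constants. Let $E^*$ be the worst-case optimality error of the best map of a convex region of diameter $D$. Let $A_3$ and $A_4$ be the areas of the largest triangle and quadrilateral in the region. Then, as $D\to0$ and uniformly in the shape,

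$$(1-O(D^2))\max\Big\{\frac{A_3^2}{72},\frac{A_4^2}{128}\Big\}\;\le\;E^*\;\le\;(1+O(D^2))\frac{A_4^2}{72}.$$

For centrally symmetric regions, the last $72$ can be replaced by $128$. The bounds therefore meet for these regions and for triangles. The upper bounds come from stereographic maps and have explicit forms for all $D<\pi/2$. The lower bound holds for all one-to-one maps, continuous or not. We also characterize the leading term of $E^*$ for every fixed convex shape. The disk, which is the worst shape in Milnor's problem, turns out to be one of the best in this one.

Section 2 sets up the models and projections. Section 3 illustrates the sizes of the errors. Section 4 develops the results, and Section 5 concludes. The longer proofs are in the Appendix.

Throughout, the sphere has radius one and $d$ is the great circle distance. The plane is identified with $\mathbb C$, and $X\times Y=\operatorname{Im}(\bar XY)$. Angles of triangles and polygons are unsigned and lie in $[0,\pi]$.

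## 2. WEBER MODELS AND MAP PROJECTIONS

### Spherical and planar models

A *region* $\Omega$ is a compact, spherically convex set with interior points and with diameter $D<\pi/2$. Its area is $A$. For $n=3,4$, $A_n$ is the largest area of the convex hull of $n$ of its points. *Demand data* consist of finitely many distinct points $y_i\in\Omega$, at least two, with weights $\omega_i>0$. The spherical model is

$$g^*=\min_x g(x),\qquad g(x)=\sum_i\omega_i\,d(x,y_i).$$

Every minimizer lies in $\Omega$. Indeed, a point outside is strictly separated from $\Omega$ by a great circle, and reflecting the point in that circle shortens all its distances to $\Omega$.

A *projection* is any one-to-one map $F:\Omega\to\mathbb C$. We call $x\in\Omega$ a *map solution* if $F(x)$ minimizes $\sum_i\omega_i|X-F(y_i)|$ over $X\in\mathbb C$. By convexity, this holds if and only if

$$\sum_i\omega_iv_i=0,\tag{1}$$

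where $v_i$ is the unit vector from $F(x)$ towards $F(y_i)$ when $y_i\ne x$, and is some vector of length at most one when $y_i=x$.

### Optimality error

The optimality error of a map solution $x$ is $1-g^*/g(x)$. Let $E(F)$ be its supremum over all demand data and all map solutions, and put

$$E^*(\Omega)=\inf_F E(F).$$

Composing $F$ with a similarity of the plane does not change $E(F)$.

No error is charged when the planar optimum falls outside $F(\Omega)$. This convention can only strengthen lower bounds. We shall see that our upper bounds for $E^*$ do not depend on it.

### Three projections

The *equidistant projection* $L_x$ sends $x$ to $0$ and preserves distances and directions from $x$. On the disk of radius $D$ about $x$ it satisfies

$$d(y,z)\le|L_x(y)-L_x(z)|\le\frac{D}{\sin D}\,d(y,z);\tag{2}$$

see Milnor (1969). The planar triangle $0,L_x(y),L_x(z)$ will be called the *flat model at $x$* of the spherical triangle $xyz$.

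The *gnomonic projection* $G$ centered at $o\in\Omega$ sends the point with polar coordinates $(\rho,\lambda)$ about $o$ to $e^{i\lambda}\tan\rho$. It turns great circle arcs into segments, so $G(\Omega)$ is convex. On $\Omega$ it multiplies lengths by factors in $[1,\cos^{-2}D]$ and areas by factors in $[1,\cos^{-3}D]$.

The *stereographic projection* $S_c$ centered at $c\in\Omega$ is $e^{i\lambda}\tan(\rho/2)$ in polar coordinates about $c$. It turns each closed hemisphere containing $c$ into a disk or a half-plane. Hence $S_c(\Omega)$ is convex and contains every planar optimum.

### Two facts on convex figures

Let $K$ be a planar convex body of area $|K|$, and define $A_3(K)$ and $A_4(K)$ as above.

**(k1)** We have $A_4(K)\ge2|K|/\pi$, with equality exactly for ellipses; see Sas (1939).

**(k2)** If the centroid of $K$ is $0$, then $-K\subset2K$. The factor $2$ can be lowered unless $K$ is a triangle. This is the theorem of Minkowski and Radon; see Bonnesen and Fenchel (1934).

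## 3. NUMERICAL ILLUSTRATION

Table 1 evaluates the bounds (8) and (4) below, together with the guarantee $1-\sin r/r$ that follows from Milnor's theorem. Its last column is the leading term of $E^*$.

**Table 1.** Worst-case optimality error, in percent, on a disk of radius $r$ centered at latitude $45^\circ$

| $r$ | equirectangular map, any standard parallels | best guarantee from scale distortion | stereographic map | $r^4/32$ |
|---|---|---|---|---|
| $5^\circ$ | $\ge0.095$ | $\le0.127$ | $\le0.000185$ | $0.000181$ |
| $10^\circ$ | $\ge0.383$ | $\le0.507$ | $\le0.00312$ | $0.00290$ |
| $20^\circ$ | $\ge1.56$ | $\le2.02$ | $\le0.0632$ | $0.0464$ |

Three features call for explanation:

- A good map performs far better than its scale distortion suggests.
- There is nevertheless a floor which no map can pass.
- The equirectangular map stays far above that floor.

## 4. THE LEAST OPTIMALITY ERROR

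### Errors of direction bound the loss

For $x\ne y$ in $\Omega$, define the *direction error*

$$\theta_F(x,y)=\arg\big(F(y)-F(x)\big)-\arg L_x(y)\pmod{2\pi}.$$

Rotating $L_x$ adds a term that depends only on $x$ and will play no role. Let $\Delta(F)\le2\pi$ be the least number such that, for each $x$, all the values $\theta_F(x,y)$ lie in a closed arc of length $\Delta(F)$.

Litwhiler and Aly (1979) and Ohsawa (1995, Property 1) related the two Weber models on a map whose directions from the solution are exact. The following property allows inexact directions.

**Property 1.** *Every projection $F$ of a region satisfies*

$$E(F)\le\frac{1-\cos(\Delta(F)/2)}{\cos D}\le\frac{\Delta(F)^2}{8\cos D}.$$

Errors of distance do not appear, and errors of direction appear squared. The proof, in the Appendix, uses the vectors in (1) as a dual solution, as Kuhn (1967) did in the plane.

Write $[c,x,y]$ for the signed area of a spherical triangle. The next property is the classical arc-to-chord correction of the stereographic map.

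**Property 2.** *Let $X=S_c(x)$ and $Y=S_c(y)$. Up to a term depending only on $x$,*

$$\theta_{S_c}(x,y)=\arg(1+\bar XY)=\tfrac12[c,x,y].\tag{3}$$

Indeed, $Z\mapsto(Z-X)/(1+\bar XZ)$ represents a rotation of the sphere that takes $x$ to $c$, and its derivative at $X$ is positive. So the image of the arc $xy$ leaves $X$ in the direction of $(Y-X)/(1+\bar XY)$, which gives the first equality. The arcs $cx$ and $cy$ are drawn straight, and the image of $xy$ meets its chord at equal angles at both ends. These two angles add up to the spherical excess of $cxy$, which is its area. This gives the second equality.

For a disk of radius $r<\pi/4$ about $c$ we have $|\bar XY|\le\tan^2(r/2)$. Hence $\Delta(S_c)/2\le\arcsin\tan^2(r/2)$ and

$$E(S_c)\le\frac{1-\sqrt{1-\tan^4(r/2)}}{\cos2r}.\tag{4}$$

In a general region, the extreme values of (3) for given $x$ occur at points $y,z$ on opposite sides of the great circle $cx$, or on it. The triangles $cxy$ and $cxz$ then do not overlap, so

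$$\Delta(S_c)\le A_4/2\qquad\text{for every }c\in\Omega.\tag{5}$$

A suitable center does better. Let $c$ correspond to the centroid of $K=G(\Omega)$. Translate that centroid to $0$, and suppose that $-K\subset\nu K$. For $x,y,z\in K$, the point $x'=-x/\nu$ lies in $K$, and

$$x\times(y-z)=\frac{\nu}{1+\nu}\,(x-x')\times(y-z)\le\frac{2\nu}{1+\nu}A_4(K).$$

Since $G$ does not decrease areas, (3) gives

$$\Delta(S_c)\le\frac{\nu}{2(1+\nu)}A_4(K),\qquad A_4(K)\le\frac{A_4}{\cos^3D}.\tag{6}$$

By (k2) we may always take $\nu=2$. If $\Omega$ is *centrally symmetric*, that is, invariant under the half-turn about one of its points, we center $G$ there and take $\nu=1$.

### A wrong angle can be exploited

We now need a converse of Property 1. Let $x,y,z\in\Omega$ not lie on a great circle. Let $a$ be the spherical angle $yxz$, and let $b$ be the angle $F(y)F(x)F(z)$ on the map. Angles which the map widens are the easier case.

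**Property 3.** *Suppose that $0<2\gamma<b-a$, and that the angles at $L_x(y)$ and $L_x(z)$ of the flat model at $x$ exceed $\gamma$. Then $E(F)\ge1-\cos\gamma$.*

Curvature, however, forces angles to be narrowed. To exploit such an angle we place a demand point slightly behind its vertex. Call $x$ *$\eta$-interior* if, for every $m\in\Omega\setminus\{x\}$, the arc from $m$ to $x$ can be prolonged beyond $x$ by the length $2\eta\,d(m,x)$ without leaving $\Omega$. Put

$$\sigma=\frac{|L_x(y)\times L_x(z)|}{D^2},\qquad\gamma_F=\arccos\big(1-E(F)\big).$$

**Property 4.** *Let $D\le\pi/4$ and $0<\eta<1/2$. If $x$ is $\eta$-interior and $\gamma_F+A\le\eta\sigma/25$, then*

$$E(F)\ge(1-2\eta)\Big(1-\cos\frac{b-a}{2}\Big).$$

Both properties are proved in the Appendix, using only data with three demand points.

### The squared area law

The angles of a convex spherical $n$-gon add up to $(n-2)\pi$ plus its area. For $n=3,4$, the corresponding angles on any map add up to at most $(n-2)\pi$. Some angle is therefore narrowed by at least the area divided by $n$, and Property 4 turns this into a loss.

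**Proposition 1.** *Let $\Omega$ be a region, so that it is convex and $D<\pi/2$.*

*(a) Every $c\in\Omega$ satisfies $E(S_c)\le A_4^2/(32\cos D)$, and some $c\in\Omega$ satisfies*

$$E(S_c)\le\frac{A_4^2}{72\cos^7D}.$$

*If $\Omega$ is centrally symmetric about $c$, then $72$ can be replaced by $128$.*

*(b) There is an absolute constant $C$ such that every projection $F$ satisfies*

$$E(F)\ge(1-CD^2)\max\Big\{\frac{A_3^2}{72},\frac{A_4^2}{128}\Big\}.$$

Part (a) follows from Property 1, (5) and (6). Part (b) is proved in the Appendix.

Applying (k1) to $G(\Omega)$ gives $A_4\ge(2/\pi)A\cos^3D$. Hence, as $D\to0$ and however thin the region is,

$$(1-O(D^2))\frac{A^2}{32\pi^2}\le E^*(\Omega)\le(1+O(D^2))\frac{A^2}{72}.$$

Up to factors $1+O(D^2)$, we also obtain three conclusions:

- $E^*=A_4^2/128$ for centrally symmetric regions, attained by a stereographic map.
- $E^*=A^2/72$ for triangles, attained by a stereographic map.
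- For every region, some stereographic map is within the factor $128/72=16/9$ of optimal.

### Regions of arbitrary shape

Fix a planar convex body $K$ with $0$ in its interior. For small $r>0$, let $\Omega_r$ be the region whose gnomonic image is $rK$, and label its points by the points of $K$. In these labels the stereographic projection with the same center is, up to scale,

$$s_r(x)=\frac{2x}{1+\sqrt{1+r^2|x|^2}}.$$

For a smooth function $u:\mathbb C\to\mathbb C$, define

$$\vartheta_u(x,y)=\frac{x\times y}{4}+\operatorname{Im}\frac{u(y)-u(x)}{y-x},\tag{7}$$

$$\delta_u(K)=\sup_{\substack{x,y,z\in K\\ y,z\ne x}}\big(\vartheta_u(x,y)-\vartheta_u(x,z)\big),\qquad\delta(K)=\inf_u\delta_u(K).$$

Thus $\delta(K)$ is the value of a linear minimax problem, in which neither weights nor Weber points occur.

**Proposition 2.** *Let $K$ be fixed and let $r\to0$.*

*(a) If $u$ is smooth and $F_r=s_r+r^2u+O(r^4)$ in the Lipschitz norm on $K$, then $E(F_r)/r^4\to\delta_u(K)^2/8$.*

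*(b) $E^*(\Omega_r)/r^4\to\delta(K)^2/8$.*

The proof is in the Appendix. Part (b) says that, to leading order, no projection does better than smooth corrections of the stereographic one.

Comparing (b) with Proposition 1(b), Property 1 and (6), we find

$$\max\Big\{\frac{A_3(K)}3,\frac{A_4(K)}4\Big\}\le\delta(K)\le\frac{\nu}{2(1+\nu)}A_4(K).$$

Here $\nu=1$ is admissible for centrally symmetric $K$, and some $\nu<2$ is admissible unless $K$ is a triangle. Together with (k1), this identifies the extreme shapes.

**Proposition 3.** *For every planar convex body $K$ as above,*

$$\frac1{32\pi^2}\le\lim_{r\to0}\frac{E^*(\Omega_r)}{\operatorname{area}(\Omega_r)^2}=\frac{\delta(K)^2}{8|K|^2}\le\frac1{72}.$$

*The lower value is attained if and only if $K$ is an ellipse, and the upper value if and only if $K$ is a triangle.*

### Familiar projections

Consider an azimuthal projection whose radial function is smooth and odd, with expansion $\rho+(k+\frac1{12})\rho^3+O(\rho^5)$. The orthographic, equal-area, equidistant, stereographic and gnomonic projections have $k=-\frac14,-\frac18,-\frac1{12},0,\frac14$, respectively.

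Proposition 2(a) applies with $u(x)=k|x|^2x$. After a rotation we may write $x=\xi_1+ih$ and $y=\xi_2+ih$, and then

$$\vartheta_u(x,y)=h\big((k+\tfrac14)\xi_1+(k-\tfrac14)\xi_2\big).$$

On the unit disk $|\xi_1|,|\xi_2|\le\sqrt{1-h^2}$, so $\sup|\vartheta_u|=\max\{\frac14,|k|\}$. Reflection in a diameter through $x$ reverses the sign of $\vartheta_u$, so $\delta_u$ is twice this value.

Next, consider a disk of radius $r$ whose center $x$ has latitude $\phi>0$, with $\phi+r<\pi/2$. Let the parallel through $x$ meet the boundary at $y$ and $z$. In the isosceles triangle formed by $x$, $y$ and the pole, the cosine of the angle at $x$ is $\tan\phi\tan(r/2)$. Hence $a=\pi-2\gamma_0$, where $\sin\gamma_0=\tan\phi\tan(r/2)$, and the other two angles of the flat model equal $\gamma_0$. If the map draws the parallel straight, then $b=\pi$, and Property 3 applies to every $\gamma\in(0,\gamma_0)$.

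**Proposition 4.** *Let $\Omega$ be a disk of radius $r<\pi/4$.*

*(a) As $r\to0$, $E^*(\Omega)\sim r^4/32$. The azimuthal projection with parameter $k$, centered on the disk, has $E\sim\max\{1,16k^2\}\,r^4/32$. In particular, the five projections listed above are all asymptotically optimal.*

*(b) Let the center have latitude $\phi$ with $0<\phi<\pi/2-r$. Every continuous projection that draws the central parallel as a straight segment satisfies*

$$E(F)\ge1-\sqrt{1-\tan^2\phi\,\tan^2(r/2)}\ge\frac{r^2\tan^2\phi}{8}.\tag{8}$$

Part (b) covers the equirectangular and Mercator maps, whatever their standard parallels. In the data behind (8), the map solution is $x$, while the true optimum lies in the triangle $xyz$, on the northern side of the parallel. The southward displacement observed by Ohsawa can thus cause a loss of order $r^2$ where order $r^4$ is attainable.

The tie in (a) disappears for elongated shapes. Letting $y\to x$ from all directions shows that $\delta_u(K)\ge2|k|\max_{x\in K}|x|^2$. Unless $k=0$, this does not tend to zero as $K$ becomes thin.

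## 5. CONCLUSIONS

For a small convex region, the unavoidable worst-case loss from solving the Weber model on a flat map is of the order of the squared area. The loss is governed by errors of direction, and spherical excess prevents any map from removing them. A stereographic map centered anywhere in the region already achieves the right order. With a suitable center it is asymptotically optimal for centrally symmetric and triangular regions.

Our upper bounds are explicit for all $D<\pi/2$, but optimality has been proved only to leading order as $D\to0$. The exact value of $E^*$ for a region of fixed size remains undetermined. We also have no closed formula for $\delta(K)$ when $K$ is a general asymmetric shape.

## APPENDIX

### Proof of Property 1

Write $\Delta=\Delta(F)$. Let $x$ be a map solution and let $z\in\Omega$ minimize $g$. We may assume $z\ne x$. Rotate the vectors $v_i$ of (1) by a common angle and regard them as tangent vectors at $x$. The rotation can be chosen so that, whenever $y_i\ne x$, the vector $v_i$ makes an angle of at most $\Delta/2$ with the arc from $x$ to $y_i$.

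Let $x(s)\in\mathbb R^3$, $0\le s\le t$, be the unit speed arc from $x$ to $z$, and let $n$ be a unit normal to its plane. Write $v_i=\alpha_ix'(0)+\beta_in$. We claim that

$$d(z,y_i)-d(x,y_i)+\alpha_it\ge-\frac{1-\cos(\Delta/2)}{\cos D}\,d(x,y_i).\tag{9}$$

If $y_i=x$, this says $(1+\alpha_i)t\ge0$, which is true. Otherwise drop the index and put

$$d(s)=d(x(s),y),\qquad q(s)=y\cdot x'(s),\qquad h=y\cdot n.$$

Since $\Omega$ is convex, $d(s)\le D$. Also $\sin d=\sqrt{q^2+h^2}$ and $q'=-\cos d<0$. Define

$$\Phi(s)=\sqrt{q^2+h^2}-\alpha q-\beta h\ \ge0.$$

This function is Lipschitz, and $\Phi'=(d'+\alpha)\cos d$ except at one point at most. It is a convex function of the monotone quantity $q$. Hence it is nonincreasing up to some point and nondecreasing afterwards, and its total decrease is at most $\Phi(0)$. Therefore

$$d(t)-d(0)+\alpha t=\int_0^t\frac{\Phi'(s)}{\cos d(s)}\,ds\ge-\frac{\Phi(0)}{\cos D}.$$

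The tangent vector with coordinates $(q(0),h)$ has length $\sin d(0)$ and points towards $y$. So $\Phi(0)\le(1-\cos(\Delta/2))\,d(0)$, which proves (9).

Multiply (9) by $\omega_i$ and sum. Since $\sum\omega_i\alpha_i=0$, the property follows. □

### Proof of Property 3

We first record an estimate that will be used twice. Let $Y_k=L_x(y_k)$ be the images of the demand points. Let $W$ be a point of their convex hull, distinct from them, such that the unit vectors $v_k$ from $W$ towards $Y_k$ satisfy $\sum\omega_kv_k=0$. Then (2) gives

$$g^*\le\sum\omega_k|Y_k-W|=\sum\omega_k\,v_k\cdot Y_k,\qquad\text{while}\qquad g(x)=\sum\omega_k|Y_k|.\tag{10}$$

Now take $y_0=x$, $y_1=y$ and $y_2=z$, so that $Y_0=0$. By hypothesis there is a point $W$ inside the flat model with $\angle0Y_1W=\angle0Y_2W=\gamma$. It satisfies $\angle Y_1WY_2=a+2\gamma$. Choose positive weights with $\sum\omega_kv_k=0$. Then

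$$\omega_0^2=\omega_1^2+\omega_2^2+2\omega_1\omega_2\cos(a+2\gamma)>\omega_1^2+\omega_2^2+2\omega_1\omega_2\cos b,$$

so $x$ is a map solution by (1). For $k=1,2$ the angle between $v_k$ and $Y_k$ is $\gamma$. Thus (10) gives $g^*\le g(x)\cos\gamma$. □

### Proof of Property 4

Put $\mu=\eta\sigma/6$. The hypothesis gives $4(\gamma_F+A)<\mu$.

*Step 1: a rough estimate.* Suppose that a triangle in $\Omega$ has a flat model whose three angles all have sine at least $\mu$. We show that $F$ changes each angle of the triangle by less than $\mu$.

Let $0,Q,Q'$ be the flat model at $p$ of a triangle $pqq'$ in $\Omega$. The planar and spherical sine rules, with (2) and $D\le\pi/4$, give

$$\frac{\sin\angle Q}{\sin\angle q}=\frac{|Q'|}{\sin|Q'|}\cdot\frac{\sin d(q,q')}{|Q-Q'|}\in\big[\tfrac12,2\big].$$

Thus all angles of all three flat models of our triangle are at least $\mu/4>\gamma_F$. If an angle were widened by more than $2\gamma_F$, Property 3 would apply with some $\gamma>\gamma_F$, contradicting the definition of $\gamma_F$. The three angles add up to $\pi$ on the map, and to at most $\pi+A$ on the sphere. Hence none is narrowed by more than $4\gamma_F+A<\mu$.

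*Step 2: a third demand point.* Write $y_1=y$, $y_2=z$ and $L_x(y_k)=Y_k=r_ke_k$, with $|e_k|=1$. Put

$$M=\frac{r_2^2Y_1+r_1^2Y_2}{r_1^2+r_2^2},\qquad Y_3=-\eta M=r_3e_3.$$

The arc leaving $x$ in the direction $M$ meets the arc $y_1y_2$ at a point $m$. The gnomonic projection centered at $x$ sends $y_k$ to $(\tan r_k)e_k$, which lies beyond $Y_k$ on the same ray. Since $M$ is on the segment $Y_1Y_2$, it follows that $|M|\le\tan d(x,m)\le2d(x,m)$. As $x$ is $\eta$-interior, $Y_3=L_x(y_3)$ for some $y_3\in\Omega$.

Let $\ell=|r_2e_1+r_1e_2|$, so that $\ell^2\le2(r_1^2+r_2^2)$. Then

$$r_2e_1+r_1e_2+\ell e_3=0,\qquad r_3=\frac{\eta r_1r_2\ell}{r_1^2+r_2^2}\le2\min\{r_1,r_2\}.$$

For $\{i,j,k\}=\{1,2,3\}$, let $a_k$ be the angle between $e_i$ and $e_j$. Thus $a_3=a$ and $a_1+a_2+a_3=2\pi$. The linear relation gives

$$\sin a_1=\frac{\sigma D^2}{r_1\ell},\qquad\sin a_2=\frac{\sigma D^2}{r_2\ell},\qquad\sin a_3=\frac{\sigma D^2}{r_1r_2}.\tag{11}$$

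Each of these is at least $\sigma/2$.

In the triangle $0Y_1Y_2$, the other two sines are at least $\sigma/2$, because $|Y_1-Y_2|\le2D$. In the triangle $0Y_1Y_3$ we have $|Y_1-Y_3|\le3r_1$, so

$$\sin\angle Y_3\ge\frac{\sin a_2}{3}\ge\frac\sigma6,\qquad\sin\angle Y_1\ge\frac{r_3\sin a_2}{3r_1}=\frac{\eta\sigma D^2}{3(r_1^2+r_2^2)}\ge\mu.$$

The triangle $0Y_2Y_3$ is treated in the same way. Hence all nine angles have sine at least $\mu$. By Step 1, the map angles $b_k=\angle F(y_i)F(x)F(y_j)$ satisfy

$$|b_k-a_k|<\mu.\tag{12}$$

*Step 3: the weights.* By (11) and (12), each $b_k$ lies in $(0,\pi)$. Also

$$b_i+b_j-b_k>2(\pi-a_k)-3\mu\ge\sigma-3\mu>0.$$

For three directions in the plane, either one of the three angles is the sum of the other two, or the angles add up to $2\pi$. So $b_1+b_2+b_3=2\pi$. Consequently the weights $\omega_k=\sin b_k$ at $y_1,y_2,y_3$ satisfy (1), and $x$ is a map solution.

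By (11) and (12), $|\omega_k/\sin a_k-1|\le\eta/3$. Moreover $r_1\sin a_1=r_2\sin a_2$ and $r_3\sin a_3\le2\eta\,r_1\sin a_1$. Therefore

$$\frac{\omega_kr_k}{g(x)}\ge\frac{1-\eta/3}{(1+\eta/3)(2+2\eta)}\ge\frac{1-2\eta}{2}\qquad(k=1,2).\tag{13}$$

*Step 4: a better site.* Let $W$ solve the planar Weber model for $Y_1,Y_2,Y_3$ with these weights. We have $\omega_k^2=\omega_i^2+\omega_j^2+2\omega_i\omega_j\cos b_k$. So $W=Y_k$ would require $\angle Y_iY_kY_j\ge b_k$. But $0$ lies inside the triangle $Y_1Y_2Y_3$, and

$$\angle Y_iY_kY_j=a_k-\angle0Y_iY_k-\angle0Y_jY_k\le a_k-2\mu<b_k.$$

Hence $W$ is not a vertex, and the unit vectors $v_k$ from $W$ towards $Y_k$ satisfy $\sum\omega_kv_k=0$. It follows that $W$ is interior to the triangle and that the angle between $v_1$ and $v_2$ is $b_3=b$.

Since $0$ and $W$ are both interior, the pairs $(e_1,e_2)$ and $(v_1,v_2)$ have the same orientation. Let $\psi_k$ be the signed angle from $e_k$ to $v_k$. Then $\psi_2-\psi_1\equiv\pm(b-a)$ modulo $2\pi$, so $\cos\psi_1+\cos\psi_2\le2\cos\frac{b-a}2$. Now (10) and (13) give

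$$1-\frac{g^*}{g(x)}\ge\sum_{k=1}^3\frac{\omega_kr_k}{g(x)}(1-\cos\psi_k)\ge(1-2\eta)\Big(1-\cos\frac{b-a}2\Big).\qquad\square$$

### Proof of Proposition 1(b)

By enlarging $C$, we may assume that $D$ is smaller than any given absolute constant. If $\gamma_F\ge A$, then $E(F)\ge1-\cos A\ge A^2/3$ and we are done. So assume $\gamma_F<A$.

Let $K=G(\Omega)$, translated so that its centroid is $0$. Among the triangles ($n=3$) and convex quadrilaterals ($n=4$) in $K$, choose a polygon $P$ that maximizes $N=|P|/n$. Then $N\ge\max\{A_3/3,A_4/4\}$, and $N\ge A/(2\pi)$ by (k1).

Any three vertices of $P$ span an area of at least $N$. This is clear for $n=3$. For $n=4$ it holds because the complementary triangle has area at most $3N$.

Let $0<\eta\le1/24$, and let $P'$ be the spherical polygon corresponding to $(1-12\eta)P$. We check that its vertices are $\eta$-interior. If $x=(1-12\eta)x_0$ with $x_0\in K$, and $m\in K$, then (k2) gives

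$$x+4\eta(x-m)=(1-12\eta)x_0+4\eta\,x+8\eta\,(-m/2)\in K.$$

Since $G$ multiplies lengths by factors in $[1,2]$, this provides the required prolongation.

Let $x$ be a vertex of $P'$ with neighbors $y,z$. The gnomonic projection centered at $x$ shows that

$$\operatorname{area}(xyz)\le\tfrac12\tan d(x,y)\,\tan d(x,z)\,\sin a\le\sigma D^2.$$

On the other hand, $\operatorname{area}(xyz)\ge\frac14N\cos^3D$. So $\sigma\ge c_0A/D^2$ for an absolute constant $c_0>0$. Take $\eta=50D^2/c_0$, which is at most $1/24$ for small $D$. Then $\gamma_F+A\le2A\le\eta\sigma/25$, and Property 4 applies at every vertex of $P'$.

The angles of $P'$ add up to $(n-2)\pi+\operatorname{area}(P')$. The corresponding map angles add up to at most $(n-2)\pi$. For $n=4$, this follows by drawing a diagonal and using the triangle inequality for angles at its two ends. At some vertex, therefore,

$$a-b\ge\operatorname{area}(P')/n\ge(1-O(D^2))N.$$

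Since $N=O(D^2)$, Property 4 gives $E(F)\ge(1-O(D^2))N^2/8$. □

### Proof of Proposition 2

*Step 1: upper bounds.* For any projection $F=s_r+r^2v$, Property 2 gives

$$\theta_F(x,y)=\arg\Big(1+\frac{r^2}4\,\overline{s_r(x)}\,s_r(y)\Big)+\arg\Big(1+r^2\,\frac{v(y)-v(x)}{s_r(y)-s_r(x)}\Big).\tag{14}$$

The map $s_r$ differs from the identity by $O(r^2)$ in the Lipschitz norm. So the map $F_r$ of (a) is one-to-one for small $r$, and $\theta_{F_r}=r^2\vartheta_u+O(r^4)$ uniformly. Property 1 now gives the upper bound in (a). Taking the infimum over $u$ gives the upper bound in (b).

Replacing $u(x)$ by $\lambda^3u(x/\lambda)$ shows that

$$\delta(\lambda K)=\lambda^2\delta(K).\tag{15}$$

We may therefore build the projection on $\lambda K$, with $\lambda$ slightly above $1$, at an arbitrarily small loss. For small $r$ its image contains the convex hull of the image of $K$, and hence every planar optimum. Thus the upper bound in (b) does not rely on the convention of Section 2.

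*Step 2: a small loss forces small errors of angle.* Suppose that $r_j\to0$, and that projections $F_j$ of $\Omega_{r_j}$ satisfy $E(F_j)/r_j^4\to\tau^2/8$ with $0\le\tau<\infty$. Fix three noncollinear interior points $x,y,z$ of $K$.

For every sufficiently small fixed $\eta$, the point $x$ is $\eta$-interior for all large $j$. Also $\sigma$ stays bounded away from zero, while $\gamma_{F_j}+A\to0$. Apply Property 4 and then let $\eta\to0$. The angles at $x$ satisfy

$$\limsup_j|b-a|/r_j^2\le\tau.\tag{16}$$

For the projections in (a), (14) gives $|b-a|/r_j^2\to|\vartheta_u(x,y)-\vartheta_u(x,z)|$. Noncollinear interior triples are dense, so $\tau\ge\delta_u(K)$. This proves (a). For (b) it remains to show that $\tau\ge\delta(K)$ for arbitrary $F_j$.

*Step 3: a limiting correction.* Write $s_j=s_{r_j}$, and fix noncollinear interior points $p,q,q'$ of $K$. By (16), $F_j$ and $s_j$ give each fixed noncollinear interior triple the same angles up to $O(r_j^2)$.

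After a similarity, we may assume that $F_j=s_j$ at $p$ and $q$, and that $F_j(q')$ and $s_j(q')$ lie on the same side of the line $s_j(p)s_j(q)$. For each interior point $x$ off the line $pq$, the point $F_j(x)$ is then within $O(r_j^2)$ of $s_j(x)$ or of its mirror image in the line $s_j(p)s_j(q)$. For $x=q'$ the first alternative holds.

Let $U$ be the interior of $K$ with the lines $pq$ and $pq'$ removed. For $x\in U$, the mirror alternative would change the angle $q'px$ by an amount bounded away from zero. By (16), it is excluded for large $j$. Hence

$$u_j(x)=\big(F_j(x)-s_j(x)\big)/r_j^2$$

is a bounded sequence for each $x\in U$. By Tychonoff's theorem, $(u_j)$ has a cluster point $u:U\to\mathbb C$ for pointwise convergence. Define $\vartheta_u$ by (7). Then (14) and (16) give

$$|\vartheta_u(x,y)-\vartheta_u(x,z)|\le\tau\qquad\text{for noncollinear }x,y,z\in U.\tag{17}$$

*Step 4: $u$ is bounded and continuous.* The last term of (7) is symmetric in $x$ and $y$. By (17), it changes by a bounded amount when the pair $\{x,y\}$ is replaced by $\{x,z\}$, with $x,y,z$ noncollinear. Any two pairs $\{x,y\}$ and $\{x',y'\}$ are linked in this way through $\{x,t\}$ and $\{t,x'\}$, for a generic $t\in U$. So that term is bounded. In other words, there is a constant $B$ with

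$$|(y-x)\times(u(y)-u(x))|\le B|y-x|^2\qquad(x,y\in U).\tag{18}$$

Fix noncollinear $t_1,t_2,t_3\in U$. By (18), each $(t_k-x)\times u(x)$ is bounded in $x$. So are the differences $(t_k-t_l)\times u(x)$, and thus $u$ is bounded.

Now fix $x\in U$, and let $y\in U$ with $h=|y-x|$ small. Take $t$ with $|t-x|=\sqrt h$. It lies in $U$, since $U$ is open. Apply (18) to $(x,t)$ and to $(y,t)$, and subtract. As $u$ is bounded, we obtain

$$(t-x)\times(u(y)-u(x))=O(h).$$

Two perpendicular choices of $t-x$ give $u(y)-u(x)=O(\sqrt h)$. So $u$ is continuous on $U$.

*Step 5: smoothing.* Extend $u$ by zero outside $U$, and fix $\lambda\in(0,1)$. Let $\chi$ be a smooth, even probability density whose support is so small that $\lambda K-\operatorname{supp}\chi$ lies in the interior of $K$. The convolution $\tilde u=u*\chi$ is smooth. Since $(x-t)\times(y-t)-x\times y$ is linear in $t$,

$$\vartheta_{\tilde u}(x,y)=\int\vartheta_u(x-t,y-t)\,\chi(t)\,dt\qquad(x\ne y\text{ in }\lambda K).$$

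For noncollinear $x,y,z\in\lambda K$ and almost every $t\in\operatorname{supp}\chi$, the three translated points lie in $U$. Averaging (17), and passing to collinear triples by continuity, we get $\delta_{\tilde u}(\lambda K)\le\tau$. By (15), $\lambda^2\delta(K)\le\tau$. Letting $\lambda\to1$ completes the proof. □
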